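# Causal Direction under Projection: A Sharp Threshold for Bivariate Causal Discovery

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confounder discovery over a data repository scales because it examines two columns at a time. Each test ignores the variables lying between the two columns, so the asymmetry between cause and effect must survive their removal. It does in the linear non-Gaussian model (LiNGAM), but no real mechanism is exactly linear. We ask which model classes both tolerate a little misspecification and keep the causal direction identifiable through hidden mediators.

We measure misspecification by the $L^q$ distance between copula densities, with marginals fixed, and find a sharp threshold at $q=2$. For $1\le q<2$, which includes total variation, we classify all such classes. They are exactly those whose verdicts are reproduced by sorting the variables according to their marginal distributions. In particular, none of them contains a pair with equal marginals. For $q\ge2$ the classification fails: we construct such a class containing all LiNGAM pairs that meet any fixed regularity bounds.

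We prove two companion results. On square contingency tables, an oracle that respects hidden mediators and almost never abstains is determined almost everywhere by the marginals. For hidden networks with bounded noise, bounded total influence, small curvature and no opposing paths, LiNGAM's fourth-moment test has an error bound independent of the size of the network.

## 1 INTRODUCTION

An analyst who studies the effect of a treatment $T$ on an outcome $O$ must decide which other variables to adjust for. Suppose $T$ is school attendance, $O$ is adult health, and a repository offers household income $Z$. If income drives attendance, it may be a confounder and should be adjusted for. If attendance drives income, it may be a mediator and should be left alone. In either case the influence passes through intermediate variables that nobody recorded.

Suna, the system of Liu et al. [17], makes such decisions at the scale of a million variables by calling *bivariate causal discovery* (BCD) as an oracle. Its correctness rests on a closure property: the projection of a LiNGAM onto an unconfounded ancestor and its descendant is again a LiNGAM. The authors observe that a nonlinear version of their system needs an oracle that works on projected diagrams, and they leave it to future work.

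The standard nonlinear models lack this closure property. For instance, two additive noise mechanisms usually do not compose into a third [9]. One might hope that a better model class would repair this. A useful class should also have some slack, so that a mechanism very close to an accepted one is still accepted. Every method that compares continuous scores has slack of this kind.

This paper determines when the two requirements can be met together. One solution always exists: rank the variables by a property of their marginal distributions, and orient every pair from lower to higher rank. Such an oracle takes no information about direction from the joined data. Our main theorem says that, when slack is measured in total variation, *there is no other solution*. The result resembles Arrow's theorem [1], since a transitivity requirement forces the decision to ignore most of its input. It holds however small the slack is and however often the oracle abstains.

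The obstruction is a rare subpopulation that carries information intact along a chain while everyone else forgets it. Such a subpopulation is nearly invisible in $L^q$ exactly when $q<2$. At $q=2$ we show that the obstruction disappears. Our contributions are as follows.

- For $1\le q<2$, we classify the $L^q$-stable model classes that are identifiable under projection (Theorem 5.1). As a consequence, arbitrarily small misspecification of each edge can make a mediator indistinguishable from a confounder (Corollary 5.2).
- For square contingency tables, we prove a similar collapse with no stability assumption, for oracles that almost never abstain (Theorem 5.3).
- For $q\ge2$, we construct a stable, projection-closed oracle containing all uniformly regular LiNGAM pairs. Its tolerance per link does not shrink with the number of hidden mediators (Theorem 6.1).
- We show that weakly curved networks with bounded noise, bounded influence and no opposing paths project to LiNGAM up to a small *relative* error, at any size and depth (Theorem 6.3).

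**Note:** All results concern population distributions, and there are no experiments. Complete proofs are in Appendices A–D.

## 2 RELATED WORK

**Bivariate Causal Discovery.** Identifiability theorems are available for linear non-Gaussian [24], additive noise [13] and post-nonlinear [26] mechanisms. Mesters et al. [19] weaken independence to mean independence while keeping linearity. Pairwise scores [14] make these ideas fast enough for repositories [17]. Some methods compare marginals alone, through entropy [16] or variance [22]. Theorem 5.1 characterizes this last family by axioms.

**Hidden Mediators.** The closest earlier work is by Cai et al. [9] and Meier et al. [18]. They show that nonlinear mediators break the additive noise model, and they propose methods for that setting. Ashman et al. [2] and Pham et al. [20] identify structure in additive models with hidden variables, using graphical restrictions or further observed variables. Each of these papers studies a particular functional form. Our classification ranges over all stable classes.

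**Compatibility.** Faller et al. [12] evaluate a discovery algorithm by whether its outputs on different subsets of variables agree. Jahn and Janzing [15] evaluate collections of bivariate statements by their mutual compatibility. We ask which oracles can always pass the simplest check of this kind, namely agreement along a chain.

**Techniques.** The product of copulas is from [10]. Our rare subpopulation adapts the mover–stayer model [4]. The contrast between invariant cones and products that small perturbations can steer is a theme of smooth dynamics [6, 7]. Section 6 uses extremal norms [23], the Stam–Blachman score identity [3] and a bounded distortion argument [11]. These tools are classical. To our knowledge, the classification and the threshold are new.

## 3 BACKGROUND

**Pairs.** A *pair* $P=(\mu,\nu,c)$ is the law of two real variables $(X,Y)$. Here $\mu$ and $\nu$ are atomless marginals, and $c$ is the *copula density*, that is, the density of the ranks $(F_\mu(X),F_\nu(Y))$ on $[0,1]^2$. A copula density is nonnegative and integrates to one in each variable. The variables are independent exactly when $c=1$.

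For $1\le q<\infty$, let $\mathcal P_q$ be the set of dependent pairs with $c\in L^q$. For fixed marginals, $\|c-c'\|_1$ is twice the total variation distance. The *mirror image* $P^\top$ is the law of $(Y,X)$.

**Chains and Projection.** A *chain* is a sequence of pairs $P_i=(\mu_{i-1},\mu_i,c_i)$, $i=1,\dots,m$, called its *links*. It defines a causal model $X_0\to X_1\to\dots\to X_m$. Its *projection* is the law of $(X_0,X_m)$, whose copula density is $c_1*\dots*c_m$, where

$$(c*d)(u,w)=\int_0^1c(u,v)\,d(v,w)\,dv .$$

Jensen's inequality gives $\|c*d\|_q\le\|c\|_q$, so a dependent projection of links in $\mathcal P_q$ lies in $\mathcal P_q$. We write $f\otimes g$ for the function $f(u)g(v)$.

**Regression Operators.** Let $H_\mu$ be the mean-zero functions in $L^2(\mu)$. A pair defines $K_P:H_\nu\to H_\mu$ by $K_Pg=\mathbb E[g(Y)\mid X]$. Its mirror image has the adjoint operator $K_P^*$, and the projection of a chain has the operator $K_{P_1}\cdots K_{P_m}$. If $c\in L^2$, then $K_P$ is compact. Pairs with the same marginals satisfy $\|K_P-K_{P'}\|\le\|c-c'\|_2$.

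**LiNGAM Pairs and Scores.** A *LiNGAM pair* has $Y=bX+W$ with $W$ independent of $X$, $b\neq0$, and a non-Gaussian joint law. For a marginal $\mu$ with finite variance, let $\ell_\mu$ be the standardized identity function. Let $s_\mu=-p'/p$ be the score of the standardized density $p$, and let $J(\mu)=\|s_\mu\|^2$ be its Fisher information. When $J(\mu)$ is finite, the standardized variable satisfies $\mathbb E[s_\mu\varphi]=\mathbb E[\varphi']$ for smooth $\varphi$ with bounded derivative. Hence $\langle\ell_\mu,s_\mu\rangle=1$ and $J(\mu)\ge1$, with equality only for Gaussian $\mu$.

## 4 PROBLEM DEFINITION

**Problem Formulation.** A *model class* is a set $\mathcal C\subseteq\mathcal P_q$. Its members are the laws that it accepts as "$X$ causes $Y$".

**Definition 4.1 (Stability).** $\mathcal C$ is *$q$-stable* if every $(\mu,\nu,c)\in\mathcal C$ has a radius $\delta>0$ such that $(\mu,\nu,c')\in\mathcal C$ for all copula densities $c'$ with $\|c'-c\|_q<\delta$.

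The radius may depend arbitrarily on the pair. In particular, it may shrink as the dependence weakens.

**Definition 4.2 (Identifiability).** $\mathcal C$ is *identifiable under projection* if there is no dependent pair $P$ such that $P$ and $P^\top$ are both projections of chains with links in $\mathcal C$.

**Definition 4.3 (Oracle).** An *oracle* is a class that never contains both $P$ and $P^\top$. It answers $X\to Y$ if it contains $P$, answers $Y\to X$ if it contains $P^\top$, and abstains otherwise. It is *projection-closed* if it contains every dependent projection of a chain of its members.

**Problem 1 (BCD under Projection).** *Determine which $q$-stable classes are identifiable under projection, and whether a $q$-stable, projection-closed oracle can recognize the asymmetry of LiNGAM.*

**Assumptions.** Problem 1 assumes no functional form. Its hidden variables lie on a single directed path, and there is no hidden confounding. Our negative results therefore apply to every setting that includes this case.

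**Example 1.** Restrict attention to marginals with finite variance. Regress each variable linearly on the other, and measure the dependence between regressor and residual by Gaussian-kernel HSIC. Accept the direction with the strictly smaller value. With marginals fixed, the slopes are continuous in total variation by uniform integrability, and HSIC is continuous under weak convergence. This oracle is therefore $1$-stable.

## 5 CAUSAL DISCOVERY UNDER PROJECTION

We begin with a simple solution to the first part of Problem 1 and explain its weakness. We then show that, for $q<2$, it is the only solution.

### 5.1 Baseline

Fix a strict total order $\prec$ on marginals. Its *sorting oracle* is $\{(\mu,\nu,c)\in\mathcal P_q:\mu\prec\nu\}$. This oracle is $q$-stable because its verdict on a dependent pair ignores $c$. It is projection-closed because $\prec$ is transitive. However, it misses the asymmetry on which functional causal models rely.

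**Example 2.** Let $N,N_0,N_1,\dots$ be independent standard logistic variables, and let $0<|b|<1/q$. Put $X=\sum_{i\ge0}b^iN_i$ and $Y=bX+N$. This is a LiNGAM pair, but $X$ and $Y$ have the same law, so every sorting oracle abstains.

The pair lies in $\mathcal P_q$. Indeed, the logistic log-density is $1$-Lipschitz, so the ratio of the joint density to the product of the marginals is at most a constant times $e^{|bx|}$. Moreover, $\mathbb Ee^{t|X|}<\infty$ for $t<1$.

### 5.2 The Main Theorem

The *marginal graph* of $\mathcal C$ has an edge $\mu\to\nu$ whenever some $(\mu,\nu,c)$ belongs to $\mathcal C$. A self-loop counts as a cycle.

**Theorem 5.1.** *Let $1\le q<2$, and let $\mathcal C\subseteq\mathcal P_q$ be $q$-stable. The following are equivalent.*

1. *$\mathcal C$ is identifiable under projection.*
2. *$\mathcal C$ is contained in a projection-closed oracle.*
3. *The marginal graph of $\mathcal C$ is acyclic.*
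4. *$\mathcal C$ is contained in a sorting oracle.*

*Suppose that these conditions hold, and that each pair in $\mathcal C$ remains in $\mathcal C$ under sufficiently small changes of $\mu$ in the weak topology. Then there is a real function $h$ with $h(\mu)<h(\nu)$ for all $(\mu,\nu,c)\in\mathcal C$.*

The last statement has a direct meaning for repositories. One number per column, determined before any join, reproduces every direction that the class asserts.

The linear, additive noise and post-nonlinear models all contain Example 2. So none of them has a $q$-stable enlargement, for $q<2$, that is identifiable under projection. Likewise, a stable class that depends only on ranks is identifiable under projection only if it is empty.

The proof is in Appendix A, and the idea is as follows. A cycle in the marginal graph supplies arbitrarily long chains, along which dependence fades. At each mediator, reserve a few sets of probability $\varepsilon$, and let units that enter one of them stay there. The first link writes information about $X_0$ into these sets, and the last link reads it out. The stored signal eventually outweighs the ordinary one. It can therefore cancel that signal exactly and replace it with a symmetric one.

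Each reserved set adds a block of height $1/\varepsilon$ and area $\varepsilon^2$ to the copula density. This block has norm $\varepsilon^{2/q-1}$, which tends to zero exactly when $q<2$.

### 5.3 Consequence for Confounder Discovery

**Corollary 5.2.** *Let $1\le q<2$, $\delta>0$ and $(\mu,\mu,c)\in\mathcal P_q$. There are two causal models, with diagrams*

$$T\to\cdots\to Z\to\cdots\to O\qquad\text{and}\qquad T\leftarrow\cdots\leftarrow Z\to\cdots\to O,$$

*that give exactly the same law to $(T,Z,O)$. Every edge has marginals $(\mu,\mu)$ and a smooth, strictly positive copula density within $\delta$ of $c$ in $L^q$. Intervening on $T$ changes the law of $O$ in the first model and does not in the second.*

Among subsets of $\{Z\}$, only $\emptyset$ is admissible in the first model, and only $\{Z\}$ in the second. Taking $c$ from Example 2, every edge of both models is as close to LiNGAM as we wish.

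### 5.4 Categorical Attributes

For attributes with $k$ values, a pair is a $k\times k$ probability table, and Definition 4.3 applies unchanged. Here a collapse follows from the refusal to abstain, with no stability assumption.

**Theorem 5.3.** *Fix $k\ge2$, strictly positive marginals $\mu,\nu$ on $k$ values, and a measurable projection-closed oracle on $k\times k$ tables. If the oracle answers on Lebesgue-almost every table with marginals $(\mu,\nu)$, then it gives the same answer on almost all of them.*

The proof, in Appendix B, uses only chains with one mediator.

## 6 ORACLES BEYOND SORTING

We now give two positive results. The first strengthens the norm and shows that Theorem 5.1 is sharp. The second restricts the mechanisms and allows hidden networks other than chains.

### 6.1 The Cone Oracle

Fix $\Lambda>1$. Call a LiNGAM pair *$\Lambda$-regular* if, after standardizing $X$ and $Y$, we have $Y=bX+W$ with $0<|b|<1$ and the following hold.

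- **(R1)** Both $J(\mu)$ and $J(\nu)$ lie in $[1+1/\Lambda,\ \Lambda]$.
- **(R2)** $\operatorname{Var}\varphi(X)\le\Lambda\,\mathbb E\varphi'(X)^2$ for all smooth $\varphi$ with bounded derivative.
- **(R3)** $|\mathbb Eg''(W)|\le\Lambda\,(\mathbb Eg(W)^2)^{1/2}$ for all smooth, compactly supported $g$.

Condition (R1) says that the marginals are smooth and quantitatively non-Gaussian. Condition (R2) is a Poincaré inequality, which every log-concave law satisfies for some $\Lambda$ [5]. Condition (R3) holds if $W$ has a smooth positive density $f$ with $\int (f'')^2/f\le\Lambda^2$. Example 2 is $\Lambda$-regular for large $\Lambda$.

**Theorem 6.1.** *For every $q\ge2$ and $\Lambda>1$, there is a $q$-stable, projection-closed oracle containing every $\Lambda$-regular LiNGAM pair in $\mathcal P_q$. Along with such a pair $(\mu,\nu,c)$ of standardized slope $b$, it contains every $(\mu,\nu,c')\in\mathcal P_q$ with*

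$$\|c'-c\|_2<\frac{|b|\,(1-|b|)}{24\Lambda^4}.$$

Within this radius, each link may be nonlinear and non-additive in its own way. The oracle still orients the endpoints of a chain of any length.

The proof, in Appendix C, starts from two identities. A LiNGAM link pulls the linear function of the effect back to the linear function of the cause. It also pushes the score of the cause forward to the score of the effect. Both directions are scaled by $b$, while the complementary directions are scaled by $b^2$ in suitable norms. Narrow cones around the two directions are therefore mapped strictly inside one another. This property survives both perturbation and composition. Non-Gaussianity separates the cones, which prevents a pair and its mirror image from both having it.

**Corollary 6.2 (Threshold).** *Let $1\le q<\infty$, and let $P\in\mathcal P_q$ be a $\Lambda$-regular LiNGAM pair with equal marginals. Then $P$ belongs to a $q$-stable, projection-closed oracle if and only if $q\ge2$.*

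*Proof.* For $q<2$, the pair gives a self-loop, which Theorem 5.1 forbids. For $q\ge2$, apply Theorem 6.1. □

### 6.2 Hidden Networks

Consider a DAG on $X_0,\dots,X_p$ with $Z=X_0=N_0$, $T=X_p$, and

$$X_j=m_j(X_{\mathrm{Pa}(j)},N_j),\qquad j\ge1 .$$

The noises $N_j$ are independent and take values in $[0,1]$. Each $m_j$ is continuously differentiable. Give each edge $l\to j$ a weight $\beta_{jl}\ge0$, let $B=(\beta_{jl})$ and $A=(I-B)^{-1}$, and define

$$d_j\big((x,n),(x',n')\big)=\sum_l\beta_{jl}|x_l-x'_l|+|n-n'| .$$

We make three assumptions.

- **(N1) Bounded influence.** Each $m_j$ is $1$-Lipschitz for $d_j$. All row and column sums of $A$ are at most $\Gamma$.
- **(N2) Small curvature.** Each slope $\partial m_j/\partial x_l$, $l\in\mathrm{Pa}(j)$, never vanishes. The logarithm of its absolute value is $\delta$-Lipschitz for $d_j$.
- **(N3) No opposing paths.** There is a directed path from $Z$ to $T$, and the products of slopes along all such paths have the same sign.

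**Example 3.** Let $X_j=\psi_j(\sum_l\beta_{jl}X_l+N_j)$ with $0<\psi_j'\le1$ and $|\psi_j''|\le\delta\psi_j'$, and let $Z$ be an ancestor of $T$. If the row and column sums of $B$ are at most $\gamma<1$, then the assumptions hold with $\Gamma=1/(1-\gamma)$.

**Theorem 6.3.** *Assume (N1)–(N3) and $\delta\Gamma\le1$. There are $b\ne0$ and a variable $W$ independent of $Z$ such that $T^\circ=bZ+W$ satisfies $|T-T^\circ|\le\delta\Gamma^3$ and*

$$\big|\operatorname{Cov}(\varphi(Z),\psi(T))-\operatorname{Cov}(\varphi(Z),\psi(T^\circ))\big|\le9\delta\Gamma^3\,|\operatorname{Cov}(Z,T^\circ)|$$

*for all $1$-Lipschitz $\varphi$ and all $\psi\in C^2$ with $|\psi'|,|\psi''|\le1$.*

The factor $|\operatorname{Cov}(Z,T^\circ)|$ matters because the effect of a distant ancestor can be exponentially small. An absolute error of order $\delta$ would swamp it.

For standardized versions $x,y$ of $X,Y$, define a cumulant statistic in the style of [14]:

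$$\Delta(X,Y)=\frac{\mathbb E[x^3y]}{\mathbb E[xy]}-\mathbb E[x^4].$$

**Corollary 6.4.** *Assume (N1)–(N3), and suppose that $Z$ and $T$ have standard deviations at least $\sigma>0$. Let $\rho$ be their correlation, and let $\kappa_Z,\kappa_T$ be their excess kurtoses. There is $C=C(\Gamma,\sigma)$ such that, whenever $\delta\le1/C$,*

$$|\Delta(Z,T)|\le C\delta,\qquad |\Delta(T,Z)-(\rho^2\kappa_Z-\kappa_T)|\le C\delta .$$

*Hence the direction with the smaller $|\Delta|$ is the causal one whenever $|\kappa_T-\rho^2\kappa_Z|>2C\delta$.*

Both statements are proved in Appendix D. The statistic uses only moments of degree at most four. Over a two-table join, these are sums of products of per-key power sums, so the join need not be materialized.

## 7 CONCLUSIONS

Pairwise confounder discovery needs a causal asymmetry that survives projection. If that asymmetry must also tolerate misspecification in $L^q$ for some $q<2$, it reduces to an ordering of marginals. From $q=2$ onward, the asymmetry of regular LiNGAM pairs tolerates misspecification along chains of any length.

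**Discussion.** Theorem 5.1 concerns stable classes. It does not rule out identifiability under an exactly specified functional form, and its counterexamples use long chains with weakly dependent endpoints. Theorem 6.1 holds the marginals fixed and provides no efficient estimator. Theorem 6.3 yields a cheap statistic but needs bounded noise and no opposing paths. Both positive results orient pairs that are unconfounded. A complete nonlinear system would also have to recognize confounded pairs and condition on the current adjustment set, and we have not proved those steps.

## REFERENCES

[1] K. Arrow. 1951. *Social Choice and Individual Values*. Wiley.

[2] M. Ashman, C. Ma, A. Hilmkil, J. Jennings, and C. Zhang. 2023. Causal reasoning in the presence of latent confounders via neural ADMG learning. *ICLR*.

[3] N. Blachman. 1965. The convolution inequality for entropy powers. *IEEE Trans. Inf. Theory* 11.

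[4] I. Blumen, M. Kogan, and P. McCarthy. 1955. *The Industrial Mobility of Labor as a Probability Process*. Cornell University.

[5] S. Bobkov. 1999. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.

[6] J. Bochi and N. Gourmelon. 2009. Some characterizations of domination. *Math. Z.* 263.

[7] C. Bonatti, L. Díaz, and E. Pujals. 2003. A $C^1$-generic dichotomy for diffeomorphisms. *Ann. Math.* 158.

[8] A. Bosch. 1986. The factorization of a square matrix into two symmetric matrices. *Amer. Math. Monthly* 93.

[9] R. Cai, J. Qiao, K. Zhang, Z. Zhang, and Z. Hao. 2019. Causal discovery with cascade nonlinear additive noise models. *IJCAI*.

[10] W. Darsow, B. Nguyen, and E. Olsen. 1992. Copulas and Markov processes. *Illinois J. Math.* 36.

[11] W. de Melo and S. van Strien. 1993. *One-Dimensional Dynamics*. Springer.

[12] P. Faller, L. Vankadara, A. Mastakouri, F. Locatello, and D. Janzing. 2024. Self-compatibility: Evaluating causal discovery without ground truth. *AISTATS*.

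[13] P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. 2008. Nonlinear causal discovery with additive noise models. *NeurIPS*.

[14] A. Hyvärinen and S. Smith. 2013. Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *JMLR* 14.

[15] E. Jahn and D. Janzing. 2026. Evaluating bivariate causal statements based on mutual compatibility. arXiv:2606.00278.

[16] D. Janzing et al. 2012. Information-geometric approach to inferring causal directions. *Artificial Intelligence* 182–183.

[17] J. Liu, S. Xia, D. Alabi, and E. Wu. 2025. Suna: Scalable causal confounder discovery over relational data. *PVLDB*.

[18] D. Meier, S. Hiremath, P. Ghosal, and K. Gan. 2025. When additive noise meets unobserved mediators: Bivariate denoising diffusion for causal discovery. arXiv preprint.

[19] G. Mesters, A. Ribot, A. Seigal, and P. Zwiernik. 2026. Causal discovery under mean independence and linearity. arXiv:2605.04381.

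[20] T. Pham, T. N. Maeda, and S. Shimizu. 2026. Causal additive models with unobserved causal paths and backdoor paths. *AISTATS*. arXiv:2502.07646.

[21] T. Rader. 1963. The existence of a utility function to represent preferences. *Rev. Econ. Stud.* 30.

[22] A. Reisach, C. Seiler, and S. Weichwald. 2021. Beware of the simulated DAG! *NeurIPS*.

[23] G.-C. Rota and G. Strang. 1960. A note on the joint spectral radius. *Indag. Math.* 22.

[24] S. Shimizu, P. Hoyer, A. Hyvärinen, and A. Kerminen. 2006. A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.

[25] E. Szpilrajn. 1930. Sur l'extension de l'ordre partiel. *Fund. Math.* 16.

[26] K. Zhang and A. Hyvärinen. 2009. On the identifiability of the post-nonlinear causal model. *UAI*.

## A ON THE COLLAPSE TO SORTING

**Lemma A.1.** *Let $1\le q<2$ and $\delta>0$. Let $c_1,\dots,c_r\in L^q$ be copula densities, extended periodically by $c_{i+r}=c_i$. Put $e(u)=\sqrt2\sin2\pi u$. There are a multiple $m$ of $r$, a number $t>0$, and copula densities $\tilde c_1,\dots,\tilde c_m$ such that $\|\tilde c_i-c_i\|_q<\delta$ and*

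$$\tilde c_1*\dots*\tilde c_m=1+t\,e\otimes e .$$

*Each $\tilde c_i$ is a strictly positive trigonometric polynomial.*

*Proof.* Identify $[0,1]$ with the circle. Convolution with the Fejér kernel in both variables preserves copula densities and preserves symmetry. It produces trigonometric polynomials that converge in $L^q$, and also in $L^2$ when the input is in $L^2$.

*Step 1: links that forget.* Choose Fejér means $a_i$ of $c_i$, of degree at most $n\ge1$ in each variable. Choose them, and $\eta\in(0,1)$, so that

$$d_i=(1-\eta)a_i+\eta\quad\text{satisfies}\quad\|d_i-c_i\|_q<\delta/2 .$$

Let $C\ge1$ bound the finitely many $a_i$. Then $\eta\le d_i\le C$. Since $a_i*1=1*a_i=1$,

$$R_m:=d_1*\dots*d_m-1=(1-\eta)^m(a_1*\dots*a_m-1),\qquad\|R_m\|_\infty\le C(1-\eta)^m. \tag{1}$$

Let $V$ be the space of real mean-zero trigonometric polynomials of degree at most $n$. Take an orthonormal basis $e_1=e,e_2,\dots,e_{2n}$. The polynomial $R_m$ integrates to zero in each variable, so $R_m\in V\otimes V$.

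*Step 2: a kernel that remembers.* Partition the circle into $2n$ intervals of length $\varepsilon$ and one remaining interval. Let

$$M_0=\sum_I\frac{\mathbf 1_I\otimes\mathbf 1_I}{|I|},$$

where the sum runs over the parts. This is a symmetric copula density. It acts as the identity on the $2n$-dimensional space of mean-zero functions that are constant on each part.

As $\varepsilon\to0$, the term of the large part tends to $1$ in $L^q$. The other terms together have norm $(2n\varepsilon^{2-q})^{1/q}$, which tends to zero because $q<2$. Fix $\varepsilon$ with $\|M_0-1\|_q<\delta/(4C)$.

Take a Fejér mean of $M_0$ and mix it with a little of the constant $1$. This gives a symmetric, strictly positive, trigonometric polynomial copula density $M$ with

$$\|M-M_0\|_2<\min\{\delta/(4C),\ \eta/2\}.$$

In particular, $\|M-1\|_q<\delta/(2C)$. By the Courant–Fischer principle on mean-zero functions, $M$ has orthonormal mean-zero eigenfunctions $h_1,\dots,h_{2n}$ with eigenvalues $\lambda_j\ge1-\eta/2$. They lie in the range of $M$, so they are trigonometric polynomials.

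*Step 3: running both at once.* Put $k=2n+1$. If $a$ and $h$ are trigonometric polynomials and $\deg a\le2n$, comparison of frequencies gives

$$\int a(u)h(ku)\,du=\int a\cdot\int h. \tag{2}$$

For kernels $d$ of degree at most $n$, write $(d\circ M)(u,v)=d(u,v)M(ku,kv)$. By (2),

$$(d\circ M)*(d'\circ M')=(d*d')\circ(M*M'). \tag{3}$$

For $1<i<m$, set $\tilde c_i=d_i\circ M$. This function is strictly positive, and it is a copula density by (2). Multiplication by $k$ preserves Lebesgue measure on the circle, so

$$\|\tilde c_i-d_i\|_q\le C\|M-1\|_q<\delta/2 .$$

The functions $r_j(u)=h_j(ku)$ are orthonormal and have mean zero. By (2), integrating $r_j$ against $d_i$ in either variable gives $0$. Integrating it against $d_i\circ M$ in either variable gives $\lambda_jr_j$.

*Step 4: writing and reading.* Put $t=(1-\eta)^m$, and expand

$$t\,e\otimes e-R_m=\sum_{j=1}^{2n}e_j\otimes g_j,\qquad g_j\in V .$$

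By (1) and $\|e_j\|_1\le1$, we have $\|g_j\|_\infty\le(C+2)(1-\eta)^m$. Define

$$\tilde c_1=d_1+\alpha\sum_je_j\otimes r_j,\qquad \tilde c_m=d_m+\alpha^{-1}\sum_j\lambda_j^{-(m-2)}\,r_j\otimes g_j .$$

Both added terms integrate to zero in each variable. Fix $\alpha>0$, independent of $m$, so that the first has supremum norm below $\min\{\eta,\delta/2\}$. The supremum norm of the second is at most a constant independent of $m$ times

$$\Big(\frac{1-\eta}{1-\eta/2}\Big)^m .$$

Choose a multiple $m\ge3$ of $r$ for which this norm is also below $\min\{\eta,\delta/2\}$. Then $\tilde c_1$ and $\tilde c_m$ are strictly positive copula densities within $\delta$ of $c_1$ and $c_m$.

*Step 5: the projection.* Expand the first and last factors of $\tilde c_1*\dots*\tilde c_m$. The term containing $d_1$ and $d_m$ equals $1+R_m$, by (3) and $d=d\circ1$. The two cross terms vanish, because the middle links rescale each $r_j$ and the kernels $d_1,d_m$ annihilate it. By orthonormality of the $r_j$, the remaining term is $\sum_je_j\otimes g_j$. The total is $1+t\,e\otimes e$. □

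**Proof of Theorem 5.1.** For (3)⇒(4), reachability in an acyclic graph is a strict partial order. Every strict partial order extends to a strict total order [25], and the corresponding sorting oracle contains $\mathcal C$.

The implication (4)⇒(2) was shown in Section 5.1. For (2)⇒(1), a failure of identifiability would put both $P$ and $P^\top$ in the oracle.

For (1)⇒(3), suppose that pairs $(\mu_{i-1},\mu_i,c_i)\in\mathcal C$, $i=1,\dots,r$, form a cycle with $\mu_r=\mu_0$. Apply Lemma A.1 with $\delta$ equal to the smallest of their stability radii. Give the resulting links the same marginals, repeated periodically. All these links belong to $\mathcal C$. Their projection $(\mu_0,\mu_0,1+t\,e\otimes e)$ is dependent and equals its mirror image, contradicting (1).

The final statement follows by the countable-base argument of [21]. Let $D(\nu)$ be the set of marginals with a nonempty directed path to $\nu$. This set is open by the additional assumption. Take a countable base $(U_n)$ of the weak topology on atomless laws, and define

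$$h(\nu)=\sum_{n:\,U_n\subseteq D(\nu)}2^{-n}.$$

If $\mu\to\nu$, then $D(\mu)\subseteq D(\nu)$. Moreover, some $U_n$ satisfies $\mu\in U_n\subseteq D(\nu)$, whereas $\mu\notin D(\mu)$. Hence $h(\mu)<h(\nu)$. □

**Proof of Corollary 5.2.** Apply Lemma A.1 with $r=1$, and let $c^\star=1+t\,e\otimes e$. In both models, run the resulting chain from $Z$ to $O$. Run another copy from $T$ to $Z$ in the first model, and from $Z$ to $T$ in the second. Since $c^\star$ is symmetric, the ranks of $(T,Z,O)$ have density $c^\star(u,v)c^\star(v,w)$ in both models.

In the first model $T$ is a root. Setting its rank to $u$ gives the rank of $O$ the density $1+t^2e(u)e(w)$, which depends on $u$. In the second model $T$ has no descendants. □

## B ON ORACLES THAT ALMOST NEVER ABSTAIN

**Proof of Theorem 5.3.** Choose orthonormal bases of $H_\mu$ and $H_\nu$. The map $P\mapsto K_P$ identifies the positive tables with marginals $(\mu,\nu)$, affinely, with a bounded open neighborhood $\Omega$ of zero in the $(k-1)\times(k-1)$ matrices. Let $\Omega_+$ and $\Omega_-$ be the sets on which the oracle answers $X\to Y$ and $Y\to X$, respectively. Their union has full measure in $\Omega$.

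*Claim.* Let $K$ and $S$ be invertible, with $S$ symmetric. If the oracle answers on both $K$ and $KS$, then the answers agree.

Suppose that they differ. The two accepted pairs then form a chain $\mu\to\nu\to\mu$. Its operator is $K(KS)^\top$ or $(KS)K^\top$, and both equal $KSK^\top$. This matrix is nonzero and symmetric. The projection is thus dependent and equal to its mirror image, which no projection-closed oracle permits. This proves the claim.

Now suppose that both $\Omega_+$ and $\Omega_-$ have positive measure. Choose invertible Lebesgue density points $K_+$ and $K_-$ of the two sets, and put $G=K_+^{-1}K_-$. Invertible linear maps preserve density points. Therefore

$$E=\{K\in\Omega_+:KG\in\Omega_-\}$$

has positive measure.

By Frobenius' theorem, every real square matrix is a product of two real symmetric matrices [8]. Write $G=S_1S_2$ in this way. Both factors are invertible. After rescaling them inversely, we may assume that $\Omega S_1\subseteq\Omega$.

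For almost every $K\in E$, the matrix $K$ is invertible and the oracle answers on $KS_1$. The claim then gives the same answer on $K$, $KS_1$ and $KS_1S_2$. This contradicts $K\in E$. □

## C ON THE CONE ORACLE

Fix $q\ge2$. Let $\mathcal R$ be the set of $\Lambda$-regular LiNGAM pairs in $\mathcal P_q$, and write $b_P$ for the standardized slope of $P$. Variables are standardized throughout this appendix.

**Lemma C.1.** *The projection of a chain in $\mathcal R$ belongs to $\mathcal R$, and the slopes multiply. Each pair in $\mathcal R$ satisfies*

$$K\ell_\nu=b\,\ell_\mu,\qquad K^*s_\mu=b\,s_\nu, \tag{4}$$

*and, for all $g\in H_\nu$ and $h\in H_\mu$,*

$$\|Kg-b\langle g,s_\nu\rangle\ell_\mu\|\le\Lambda^2b^2\|g\|,\qquad\|K^*h-b\langle h,\ell_\mu\rangle s_\nu\|\le\Lambda^2b^2\|h\|. \tag{5}$$

*Proof.* Two links compose to slope $b_1b_2$ and noise $b_2W_1+W_2$, with $W_1$ and $W_2$ independent. Conditions (R1) and (R2) concern only the end marginals. For (R3), condition on $W_1$, apply (R3) for $W_2$ to a translate of $g$, and use Jensen's inequality.

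The first identity in (4) is $\mathbb E[Y\mid X]=bX$. For smooth, compactly supported $g$, put $\varphi(x)=\mathbb Eg(bx+W)$. Then

$$\mathbb E[s_\mu(X)g(Y)]=\mathbb E\varphi'(X)=b\,\mathbb Eg'(Y)=b\langle g,s_\nu\rangle .$$

Such $g$ are dense in $L^2(\nu)$, so the second identity follows.

Applying (R2) twice and then (R3) gives

$$\operatorname{Var}\big(\varphi(X)-X\,\mathbb E\varphi'(X)\big)\le\Lambda\operatorname{Var}\varphi'(X)\le\Lambda^2\,\mathbb E\varphi''(X)^2\le\Lambda^4b^4\,\mathbb Eg(Y)^2 .$$

Substitute $\mathbb E\varphi'(X)=b\langle g,s_\nu\rangle$ and extend to $L^2(\nu)$ by density. For $g\in H_\nu$, the expression inside the first variance has mean zero. This proves the first bound in (5). The second is its adjoint. □

**Proof of Theorem 6.1.** Consider the marginals with finite variance that satisfy the bounds in (R1).

*Step 1: adapted norms.* For $w\in H_\mu$ with $w\perp s_\mu$, define

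$$|w|_\mu=\max\Big\{\|w\|,\ \sup_P\|K_Pw\|/b_P^2\Big\},$$

where $P\in\mathcal R$ ranges over pairs whose effect has marginal $\mu$. An empty supremum is zero. For $w\perp\ell_\mu$, define $|w|'_\mu$ in the same way, using $K_P^*$ and pairs whose cause has marginal $\mu$. By (5), both are norms lying between $\|w\|$ and $\Lambda^2\|w\|$.

Take a pair in $\mathcal R$ with marginals $(\mu,\nu)$. By (4), $K$ maps $s_\nu^\perp$ into $s_\mu^\perp$, and $K^*$ maps $\ell_\mu^\perp$ into $\ell_\nu^\perp$. Since $\mathcal R$ is closed under composition and slopes multiply, on these subspaces we have

$$|Kw|_\mu\le b^2|w|_\nu,\qquad|K^*w|'_\nu\le b^2|w|'_\mu. \tag{6}$$

*Step 2: two cones.* Put $\theta=1/(4\sqrt\Lambda)$, and define the closed cones

$$L_\mu=\{t\ell_\mu+w:\ w\perp s_\mu,\ |w|_\mu\le\theta|t|\},\qquad S_\mu=\{ts_\mu+w:\ w\perp\ell_\mu,\ |w|'_\mu\le\theta|t|\},$$

where $t$ ranges over $\mathbb R$.

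We claim that nonzero vectors of $L_\mu$ and $S_\mu$ are neither orthogonal nor parallel. Scale them to $\ell+w$ and $s+w'$. Their inner product is $1+\langle w,w'\rangle\ge1-\theta^2>0$.

Suppose that $s+w'=t(\ell+w)$. Taking the inner product with $\ell$ gives $|t|\le1/(1-\theta)\le2$. Projecting onto $\ell^\perp$ then gives

$$\sqrt{J(\mu)-1}=\|s-\ell\|\le3\theta<\Lambda^{-1/2}.$$

This contradicts (R1) and proves the claim.

*Step 3: the oracle.* Say that an operator $K$ maps one cone into another *with margin* $\kappa>0$ if, for every $g$ in the first cone, the ball of radius $\kappa\|g\|$ about $Kg$ lies in the second. Our cones are not the whole space, so they contain no neighborhood of zero. A margin $\kappa$ therefore forces $\|Kg\|\ge\kappa\|g\|$ on the first cone.

Let $\mathcal C$ consist of the pairs in $\mathcal P_q$, with marginals as above, for which $K$ maps $L_\nu$ into $L_\mu$ and $K^*$ maps $S_\mu$ into $S_\nu$, both with positive margin.

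Margins multiply under composition, so $\mathcal C$ contains the projections of its chains. Replacing $c$ by $c'$ lowers a margin by at most $\|c-c'\|_2\le\|c-c'\|_q$. Hence $\mathcal C$ is $q$-stable.

*Step 4: $\mathcal C$ contains $\mathcal R$.* We show that a pair in $\mathcal R$ has both margins at least

$$\kappa=\frac{|b|(1-|b|)}{24\Lambda^4}.$$

By Step 3, this also gives the radius in the theorem.

By scaling, it suffices to consider $g=\ell_\nu+w$ with $|w|_\nu\le\theta$. Then $\|g\|\le2\sqrt\Lambda$, so

$$\kappa\|g\|\le\varepsilon:=\frac{|b|(1-|b|)}{12\Lambda^3}.$$

Any $v\in H_\mu$ with $\|v\|\le\varepsilon$ splits as $t_v\ell_\mu+w_v$, with $t_v=\langle v,s_\mu\rangle$ and $w_v\perp s_\mu$. Here $|t_v|\le\sqrt\Lambda\,\varepsilon$ and $|w_v|_\mu\le2\Lambda^{5/2}\varepsilon$. By (4),

$$Kg+v=(b+t_v)\ell_\mu+(Kw+w_v).$$

Since $\theta|b|(1-|b|)=3\Lambda^{5/2}\varepsilon$, inequality (6) gives

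$$|Kw+w_v|_\mu\le\theta b^2+2\Lambda^{5/2}\varepsilon\le\theta|b|-\varepsilon/4\le\theta|b+t_v| .$$

Thus $Kg+v\in L_\mu$.

For $K^*$, take $g=s_\mu+w$ with $|w|'_\mu\le\theta$. Split $v\in H_\nu$ as $t_vs_\nu+w_v$, with $t_v=\langle v,\ell_\nu\rangle$. The same bounds hold for $\|g\|$, $|t_v|$ and $|w_v|'_\nu$. The same calculation then gives $K^*g+v\in S_\nu$.

*Step 5: $\mathcal C$ is an oracle.* Suppose that $P$ and $P^\top$ both belong to $\mathcal C$. The projection of the chain $(P,P^\top)$ has operator $G=KK^*$, which is compact, self-adjoint and positive semidefinite. By Step 3, $G$ maps each of $L_\mu$ and $S_\mu$ into itself with positive margin.

Since $G\ell_\mu\ne0$, there is a largest eigenvalue $\lambda>0$ on whose eigenspace $\ell_\mu$ has a nonzero component. The vectors $\lambda^{-n}G^n\ell_\mu\in L_\mu$ converge to that component. So $L_\mu$ contains an eigenvector $f$ with eigenvalue $\lambda$. In the same way, $S_\mu$ contains an eigenvector $f'$.

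By Step 2, $f$ and $f'$ are not orthogonal, so $f'$ also has eigenvalue $\lambda$. Step 2 further shows that $f'\notin L_\mu$ and that the segment from $f$ to $f'$ avoids zero. This segment therefore contains a nonzero boundary point $g$ of $L_\mu$. Then $Gg=\lambda g$ is also a boundary point, which contradicts the positive margin. □

## D ON HIDDEN NETWORKS

**Proof of Theorem 6.3.** Write $T=T(Z,N)$ with $N=(N_1,\dots,N_p)$, and let $D=\partial T/\partial z$. Replacing $T$ by $-T$ if necessary, (N3) and the chain rule give $D=\sum_\pi w_\pi>0$. The sum runs over directed paths from $Z$ to $T$, and $w_\pi$ is the product of the absolute slopes along $\pi$. By (N1), $w_\pi\le\beta_\pi$, the product of the edge weights. Put $\theta=\delta\Gamma\le1$, and note that $\Gamma\ge1$.

*Step 1: distortion.* Change the inputs $n_0=z,n_1,\dots,n_p$ by amounts $t_0,\dots,t_p$. By induction along the DAG and $A=I+BA$, the arguments of $m_j$ move by at most $\sum_kA_{jk}|t_k|$ in the distance $d_j$. The value $X_j$ moves by no more than that.

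If only input $k$ changes, (N2) and the column sums show that $\log w_\pi$ moves by at most $\delta\sum_{j\in\pi}A_{jk}\le\theta$. Therefore

$$\text{changing one input multiplies }D\text{ by a factor in }[e^{-\theta},e^\theta]. \tag{7}$$

If all inputs change, the row sums show that $\log w_\pi$ moves by at most $\theta|\pi|$, where $|\pi|$ is the number of edges. Then $w_\pi$ moves by at most $\theta|\pi|\beta_\pi$. Since $\sum_\pi(|\pi|+1)\beta_\pi=(A^2)_{p0}\le\Gamma^2$,

$$\sup D-\inf D\le\theta\Gamma^2. \tag{8}$$

Set $W=T(0,N)$ and $b=\mathbb ED(0,N)>0$. Integrating $D-b$ in $z$ and using (8) gives $|T-T^\circ|\le\theta\Gamma^2=\delta\Gamma^3$.

*Step 2: decoupling the slope.* Fix $z$ and take expectations over $N$. By (7) and $e^\theta-1\le2\theta$,

$$|\mathbb ED-b|\le2\theta b,\qquad\mathbb ED\le3b .$$

Reveal $N_1,\dots,N_p$ in order. Let $\xi_k$ and $\zeta_k$ be the resulting martingale differences of $D$ and $\psi'(T)$. Each is a conditional expectation of the change caused by resampling $N_k$. Hence (7) gives $\mathbb E|\xi_k|\le2\theta\,\mathbb ED\le6\theta b$, and Step 1 gives $|\zeta_k|\le A_{pk}$. It follows that

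$$|\operatorname{Cov}(D,\psi'(T))|=\Big|\sum_k\mathbb E\xi_k\zeta_k\Big|\le6\theta\Gamma b .$$

*Step 3: comparison.* Let $F(z)=\mathbb E\psi(T(z,N))-\mathbb E\psi(bz+W)$. Then

$$F'(z)=\operatorname{Cov}(D,\psi'(T))+(\mathbb ED-b)\,\mathbb E\psi'(T)+b\,\mathbb E[\psi'(T)-\psi'(bz+W)] .$$

Steps 1 and 2 give

$$|F'|\le\theta b\,(6\Gamma+2+\Gamma^2)\le9\delta\Gamma^3b .$$

For an independent copy $Z'$ of $Z$, the difference of covariances in the theorem equals

$$\tfrac12\,\mathbb E\big[(\varphi(Z)-\varphi(Z'))(F(Z)-F(Z'))\big].$$

Its absolute value is at most $9\delta\Gamma^3b\operatorname{Var}Z=9\delta\Gamma^3\operatorname{Cov}(Z,T^\circ)$. □

**Proof of Corollary 6.4.** All constants in this proof depend only on $\Gamma$ and $\sigma$. By Step 1 above, the range of $T$ has length at most $\Gamma$. After a common shift, $T$ and $T^\circ$ therefore lie in a fixed bounded interval.

Apply Theorem 6.3 to monomials, rescaled and smoothly cut off outside the relevant intervals. For $1\le i,j\le3$, the ratio

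$$\operatorname{Cov}(Z^i,T^j)\big/\operatorname{Cov}(Z,T^\circ)$$

differs by $O(\delta)$ from the same ratio with $T^\circ$ in the numerator. The latter ratio is bounded, because $z\mapsto\mathbb E(bz+W)^j$ is $O(|b|)$-Lipschitz, and it equals $1$ when $i=j=1$. Replacing $T$ by $T^\circ$ also changes every joint moment of degree at most four by $O(\delta)$.

Both values of $\Delta$, as well as $\rho^2$ and $\kappa_T$, are rational functions of these bounded ratios and moments. For small $\delta$, their denominators are bounded away from zero. Each therefore changes by $O(\delta)$ when $T$ is replaced by $T^\circ$.

It remains to compute them for the linear pair. Let $x,y$ be the standardized versions of $Z,T^\circ$, with correlation $\rho_\circ\neq0$. Independence of $Z$ and $W$ gives

$$\mathbb E[x^3y]=\rho_\circ(\kappa_Z+3),\qquad\mathbb E[xy^3]=\rho_\circ^3\kappa_Z+3\rho_\circ .$$

Hence $\Delta(Z,T^\circ)=0$ and $\Delta(T^\circ,Z)=\rho_\circ^2\kappa_Z-\kappa_{T^\circ}$, and both bounds follow. □
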